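# Coverage Is No Substitute for a Simulator in Distributionally Robust Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Bayesian optimization maximizes the worst-case expected reward over a maximum mean discrepancy (MMD) ball of radius $\epsilon$. When the environment draws the contexts, the standard regret bound contains a term $\epsilon T$, which has been expected to be harmless if the contexts cover their domain. We determine the minimax regret under coverage and with a simulator, up to logarithmic factors, for $K$ actions, Sobolev rewards and a uniform reference distribution. For a spline MMD kernel as smooth as the rewards, the two rates are

$$\sqrt{KT}+\min\big\{\epsilon T,\ \epsilon^{\alpha^2}\sqrt{T\Gamma_T}\big\}\qquad\text{and}\qquad \sqrt{KT}+\epsilon^{\alpha}\sqrt{T\Gamma_T},$$

where $\Gamma_T=K^{1-\alpha}T^\alpha$ is the order of the information gain. Linear regret therefore persists for polynomially many rounds even with uniformly drawn contexts. A simulator is polynomially more powerful, but uncertainty sampling cannot realize the gain. We attain it by concentrating evaluations in small random windows.

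## 1 Introduction

In distributionally robust Bayesian optimization (DRBO), an unknown reward depends on an action and on a random context. The learner uses noisy evaluations to find an action that performs well under every context distribution near a reference.

Kirschner, Bogunovic, Jegelka and Krause (2020) introduced this problem for MMD balls. When the environment draws the contexts, their regret bound has a term linear in the horizon. They attribute it to contexts that are never observed and suggest that sufficient coverage should make it harmless, but leave a precise statement open. They also show that the term disappears if a simulator lets the learner choose the contexts.

It is natural to expect that uniformly drawn contexts are as good as a simulator. For estimating a smooth function, choosing the design does not improve the minimax rate (Castro et al., 2005). We show that robust optimization behaves differently, see Table 1.

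| Contexts | Kirschner et al. (2020) | Minimax regret (this paper) |
|---|---|---|
| Covering | $\beta_T\sqrt{T\gamma_T}+\epsilon T$ | $\sqrt{KT}+\min\{\epsilon T,\ \epsilon^{\alpha^2}\sqrt{T\Gamma_T}\}$ |
| Simulator | $\beta_T\sqrt{T\gamma_T}$ | $\sqrt{KT}+\epsilon^{\alpha}\sqrt{T\Gamma_T}$ |

*Table 1: Robust regret for kernels of equal smoothness, without logarithmic factors. Here $\beta_T$ is a confidence multiplier, $\gamma_T\approx\Gamma_T$ is the information gain, and $0<\alpha<1$.*

### 1.1 Related Work

DRBO has been studied for quadrature (Nguyen et al., 2020), with approximate inner solvers (Tay et al., 2022), and for $\varphi$-divergences (Husain et al., 2023). Micheli et al. (2025) and Ramazyan and Derkach (2026) allow continuous contexts, but measure regret under the true distribution. Inatsu (2025) treats general robustness measures with controllable and uncontrollable contexts, and obtains information-gain bounds under a Gaussian process prior. We are not aware of earlier matching bounds in the MMD radius for either row of Table 1.

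The rate $\sqrt{T\gamma_T}$ is optimal up to logarithms for standard kernel bandits (Scarlett et al., 2017; Ma and Scarlett, 2026). The same holds for worst-case robust optimization with common kernels (Cai and Scarlett, 2021; Ma et al., 2026). Minimax bounds in distributionally robust learning (Duchi and Namkoong, 2021; Dellaporta et al., 2026) concern a known loss and an unknown distribution. Shahverdikondori et al. (2026) show that choosing contexts helps in finite contextual bandits with a non-robust objective.

Our proofs use several known ideas. The coverage lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), and is closest to the work of Juditsky and Nemirovski (2002) on testing positivity. The simulator algorithm combines the dual form of kernel DRO (Zhu et al., 2021) with multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Its analysis adapts an energy argument for the exponential decay of spline Lagrange functions, due to Matveev and developed by Hangelbroek et al. (2010). In our case, the interpolation points are replaced by the support of the worst-case distribution, which is unknown and can have large holes.

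**Contributions.** We prove upper and lower bounds that match up to logarithmic factors in the covering, data-driven and simulator settings. We also show that every deterministic, non-adaptive rule for choosing contexts is polynomially suboptimal with a simulator. The main new tool is a locality theorem for worst-case distributions in MMD balls.

## 2 Problem Statement

Let $\mathcal X$ be a set of $K\ge2$ actions, and let the context set be the torus $\mathcal C=(\mathbb R/\mathbb Z)^d$. In round $t=1,\dots,T$, with $T\ge K$, the learner chooses $x_t$ and observes a context $c_t$ and $y_t=f(x_t,c_t)+\xi_t$. The noise variables $\xi_t$ are independent standard Gaussians. We write $f_x=f(x,\cdot)$ and $Qg=\int g\,dQ$.

**Optimization objective.** Let $P$ be the uniform distribution, $\epsilon\in(0,1]$, and $\mathcal U=\{Q:\mathrm{MMD}(Q,P)\le\epsilon\}$. The robust value and robust regret are

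$$V(g)=\inf_{Q\in\mathcal U}Qg,\qquad R_T=\sum_{t=1}^T\Big(\max_xV(f_x)-V(f_{x_t})\Big).\tag{1}$$

**RKHS assumption.** We assume that $\|f_x\|_{H^s}\le1$ for every $x$, where $s>d/2$. The Sobolev space $H^s$ is the reproducing kernel Hilbert space (RKHS) of the periodic Matérn kernel with smoothness $\nu=s-d/2$. The *minimax regret* is the infimum over learners of the largest value of $\mathbb ER_T$ over such rewards and all admissible environments.

**Maximum mean discrepancy.** The MMD is the supremum of $Qg-Pg$ over the unit ball of the RKHS of a kernel $k_M$. We assume that this RKHS is norm-equivalent to $H^m$ with $m\ge s$.

**Rates.** Put

$$\alpha=\frac d{2s},\qquad \eta=\epsilon^{s/m},\qquad \mu=m-\frac d2 .$$

For $K$ independent actions, the information gain is of order $\Gamma_T=K^{1-\alpha}T^\alpha$ up to logarithms (see Vakili et al., 2021). Our results are stated in terms of

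$$\omega_{\rm cov}(n)=n^{-1/2}+\min\big\{\eta,\ \eta^{\alpha^2}n^{-(1-\alpha)/2}\big\},\qquad \omega_{\rm sim}(n)=n^{-1/2}+\eta^{\alpha}n^{-(1-\alpha)/2}.\tag{2}$$

For $m=s$, the last column of Table 1 lists $T\omega_{\rm cov}(T/K)$ and $T\omega_{\rm sim}(T/K)$.

Let $r$ be the largest power of two with $r\le\epsilon^{1/m}/8$, so that $r^m\asymp\epsilon$ and $r^s\asymp\eta$. Let $\mathcal D_h$ be the partition of $\mathcal C$ into cubes of side $h$. Constants in $\lesssim$ and $\asymp$, and those written $C$, never depend on $T$, $K$ or $\epsilon$.

## 3 Minimax Robust Regret

We treat the general, data-driven and simulator settings in turn. For a fixed uncertainty set, the following scheme turns an estimator of $V(f_x)$ with error $\omega(n)$ from $n$ evaluations into a learner.

> **Algorithm 1: Batched UCB**
>
> Initialize $n_x=1$ and $U_x=\infty$ for all $x$. Until round $T$:
> 1. Choose $x\in\arg\max_{x'} U_{x'}$ and play it $n_x$ times.
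> 2. Compute an estimate $\hat V$ of $V(f_x)$ from this batch.
> 3. Set $U_x=\hat V+\omega(n_x)$ and double $n_x$.

### 3.1 General DRBO with Coverage

Fix a constant $p_0\in(0,1]$. Round $t$ proceeds as follows.

1. The learner chooses $x_t$.
2. The environment chooses $P_t^*\in\mathcal U$ with $P_t^*\ge p_0P$, possibly depending on $x_t$ and the past.
3. The learner observes $c_t\sim P_t^*$ and $y_t$.

**Theorem 1.** *The minimax regret $\mathcal R_{\rm cov}$ in this setting satisfies*

$$\frac{T\,\omega_{\rm cov}(T/K)}{\log^2T}\ \lesssim\ \mathcal R_{\rm cov}\ \lesssim\ T\,\omega_{\rm cov}(T/K)\sqrt{\log T}.$$

*Moreover, for any fixed $\iota>0$, we have $\mathcal R_{\rm cov}\asymp\eta T$ whenever*

$$\eta^{-2}\log T\le T/K\le\eta^{-2-2\alpha+\iota}.$$

*The lower bounds hold even if $P_t^*=P$ in every round and the learner knows this.*

The proof is in Appendix B.1. It rests on the fact that distributions in $\mathcal U$ can rearrange mass within cubes of side about $r$. For the upper bound, a piecewise polynomial fit $\hat f$ at bandwidth $w\le r$ satisfies

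$$\sup_{Q\in\mathcal U}Q|\hat f-f_x|\lesssim r^{d/2}w^\nu+\sqrt{\log T/(nw^d)}.$$

Balancing the two terms gives the exponent $\alpha^2$. For the lower bound, we put a bump of random height in each cube. Under one prior all heights are nonnegative. Under the other, a constant fraction are slightly negative, and the worst-case distribution concentrates on those. The priors have the same low-order moments, so weak observations of many cubes cannot separate them.

For $m=s$ and fixed $K$, the term $\epsilon T$ of Kirschner et al. is thus tight from about $\epsilon^{-2}$ to about $\epsilon^{-2-2\alpha}$ rounds, despite perfect coverage. Coverage helps only after that point.

### 3.2 Data-Driven DRBO

Now let the contexts be independent and uniform, and assume $k_M\le1$. In round $t+1$, the uncertainty set in (1) is the MMD ball around the empirical distribution $\hat P_t$ of $c_1,\dots,c_t$. Following Kirschner et al., its radius is

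$$\epsilon_t=t^{-1/2}\big(2+\sqrt{2\log(6t^2/\delta)}\big).$$

In the first round, the set contains all distributions.

**Corollary 2.** *For fixed $K$ and $\delta\le1/10$, the minimax regret in the data-driven setting is $T^b$ up to logarithmic factors, where*

$$b=\min\Big\{1-\frac s{2m},\ \frac{1+\alpha}2-\frac{\alpha^2s}{2m}\Big\}.$$

The proof is in Appendix B.2. In particular, $b=1/2$ when $m=s$, and $b>1/2$ as soon as the MMD kernel is smoother than the rewards.

### 3.3 Simulator DRBO

With a simulator, the learner chooses both $x_t$ and $c_t$. For the upper bound we take $m$ to be an integer and use the periodic spline kernel

$$k_M(c,c')=1+\sum_{j\in\mathbb Z^d\setminus\{0\}}|2\pi j|^{-2m}\cos\big(2\pi j\cdot(c-c')\big).\tag{3}$$

Its MMD is $\sup\{Qg-Pg:\|\nabla^mg\|_{L^2}\le1\}$.

**Theorem 3.** *The minimax regret with a simulator satisfies $\mathcal R_{\rm sim}\gtrsim T\,\omega_{\rm sim}(T/K)$. For the kernel (3), Algorithms 1 and 2 together attain*

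$$\mathbb ER_T\lesssim T\,\omega_{\rm sim}(T/K)\log^CT.$$

We now construct the estimator. Fix an action and write $f$ for its reward. For $\Omega$ the torus or a closed cube, let $\langle u,v\rangle_\Omega=\int_\Omega\nabla^mu\cdot\nabla^mv$ and $|u|_\Omega^2=\langle u,u\rangle_\Omega$. For a multiplier $\lambda>0$ and a continuous function $F$, define the *obstacle problem*

$$W_\Omega(F)=\max\Big\{\int_\Omega g-\frac{|g|_\Omega^2}{2\lambda}\ :\ g\in H^m(\Omega),\ g\le F\Big\}.\tag{4}$$

We omit $\Omega$ when it is the torus. By duality, $V(f)=\sup_\lambda(W(f)-\lambda\epsilon^2/2)$. We approximate $W(f)$ by a sum of averages of local terms.

Fix a target accuracy $\Delta\le\eta/2$ and a power of two $A\ge2$ with $A^\nu\asymp\eta/\Delta$. Let $\mathcal I_wf$ be the continuous, piecewise polynomial interpolant of $f$ on $\mathcal D_w$, with $m+1$ equispaced nodes per axis in each closed cube. For each *level* $h\in\{r,2r,\dots,1/8\}$, make the following definitions.

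- Set $w=h/A$ and $D=\mathcal I_wf-\mathcal I_{2w}f$.
- For $z$ in the grid $Z_h=h\mathbb Z^d/\mathbb Z^d$, let $B_z^t=z+[-th,th]^d$. The *window* of $z$ is $B_z=B_z^2$.
- Let $\chi_z$ be the tensor-product hat function supported on $B_z^1$, so that $\sum_z\chi_z=1$.
- Split $Z_h$ into its residue classes $Z^1,\dots,Z^{4^d}$ modulo $4h$, and let $F_i=\mathcal I_{2w}f+D\sum_{z\in Z^1\cup\dots\cup Z^i}\chi_z$.
- For $z\in Z^i$, let $\varphi_{h,z}=h^{-d}\big(W_{B_z}(F_i)-W_{B_z}(F_{i-1})\big)$.

The approximation is

$$\Psi_\lambda=W(\mathcal I_{1/(4A)}f)+\sum_h\ h^d\sum_{z\in Z_h}\varphi_{h,z}.\tag{5}$$

Each $\varphi_{h,z}$ is a function of the values of $f$ at the $O(A^d)$ nodes in its window. We treat the first term of (5) as one more level, whose only window is the torus.

> **Algorithm 2: Estimating the robust value with a simulator**
>
> Let $j_*=\lceil\log_2(1/\Delta)\rceil$ and $\Lambda=\{i\Delta/\epsilon^2:i=1,\dots,\lceil C/\Delta\rceil\}$. For each level and each $j=0,\dots,j_*$:
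> 1. Draw $4^{j_*-j}$ windows independently and uniformly.
> 2. In each window, evaluate every node $4^j$ times. Let $Y_j$ be the vector of averages, and $Y_{j-1}$ the averages of the first $4^{j-1}$ evaluations, with $Y_{-1}=0$.
> 3. For each $\lambda\in\Lambda$, average $\varphi_{h,z}(Y_j)-\varphi_{h,z}(Y_{j-1})$ over the drawn windows.
>
> Let $\hat\Psi_\lambda$ be the sum of these averages. Return $\hat V=\max_{\lambda\in\Lambda}(\hat\Psi_\lambda-\lambda\epsilon^2/2)$.

The proof of Theorem 3 is in Appendix B.3. The main difficulty is that the MMD constraint couples all contexts, so it is not clear that (5) approximates $W(f)$. We show that where the support of the worst-case distribution has no large holes, distant rewards have exponentially small influence. We then show that windows with large holes contribute little.

Within a batch, Algorithm 2 chooses contexts without looking at the rewards. Its randomization, however, cannot be dropped.

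**Corollary 4 (Fixed designs).** *Suppose that the $i$-th evaluation of each action $x$ uses a deterministic context $c_{x,i}$. However the actions are chosen, the worst-case expected regret is $\gtrsim T\,\omega_{\rm cov}(T/K)/\log^2T$.*

The proof is in Appendix B.4. Kirschner et al. choose the context of largest posterior variance. If the regression kernel treats actions as independent and ties are broken by a fixed rule, this is a fixed design. For $T/K\ge\eta^{-2-2\alpha}$, it is therefore suboptimal by a factor of at least $\eta^{-\alpha(1-\alpha)}$, up to logarithms.

## 4 Example

Take two actions and $d=s=m=1$, so that $\alpha=1/2$. Up to logarithms, the minimax regret is $\sqrt T+\min\{\epsilon T,\epsilon^{1/4}T^{3/4}\}$ under coverage and $\sqrt T+\epsilon^{1/2}T^{3/4}$ with a simulator.

At $\epsilon=T^{-1/3}$, the information-gain rate is $T^{3/4}$. With uniform contexts the optimal regret is $T^{2/3}=\epsilon T$, and uncertainty sampling can do no better. With a simulator the optimal regret is $T^{7/12}$.

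## 5 Conclusion

Unobserved contexts are not the only source of linear regret in DRBO. Evenly spread observations also cause it over a polynomial range of horizons, and a simulator helps because it lets the learner concentrate them.

Our results assume finitely many actions, a uniform reference and $m\ge s$. The simulator upper bound is proved only for the kernels (3). It also assumes that the convex programs (4) are solved exactly, and we make no claim about running time. Rougher MMD kernels and continuous action sets remain open.

## A Sobolev Estimates

Let $\Pi$ be the polynomials of degree at most $\lceil m\rceil$, and write $[g]_h^2=\sum_{I\in\mathcal D_h}\|g\|_{\infty,I}^2$. Coarsening the partition does not increase $[g]_h$. We use three standard facts, with $t\in\{s,m\}$.

**(F1) Local approximation.** The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give

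$$\sum_{I\in\mathcal D_h}\min_{p\in\Pi}\|g-p\|_{\infty,I}^2\lesssim h^{2t-d}\|g\|_{H^t}^2 .$$

For integer $m$ and a cube $J$ of side $h$, there is $p\in\Pi$ with $\|g-p\|_{\infty,J}\lesssim h^\mu|g|_J$ and $\|\nabla^j(g-p)\|_{L^2(J)}\lesssim h^{m-j}|g|_J$ for all $j<m$.

**(F2) Sums of bumps.** For fixed $\phi\in C_c^\infty(\mathbb R^d)$ and $h$-separated points $z_i$, with $h\le1$,

$$\Big\|\sum_ib_i\,\phi\big((\cdot-z_i)/h\big)\Big\|_{H^t}\lesssim h^{d/2-t}\|b\|_2 .$$

This follows from bounded overlap for integer orders, and from interpolation otherwise.

**(F3) Polynomials on subcubes.** Fix a large integer $q$, and divide any cube $J$ into $q^d$ equal *subcubes*. By equivalence of norms on $\Pi$, each $p\in\Pi$ oscillates by at most $\frac12\mathrm{avg}_J|p|$ on a subcube. This has two consequences.

(a) If $P_S$ is a probability measure on $S$ for each subcube $S$, then $\|p\|_{\infty,J}\le2\max_S|P_Sp|$.

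(b) If $p\le a$ somewhere in each subcube, then $\mathrm{avg}_Jp\le a$. Indeed, the oscillation bound for $\max_Jp-p$ shows that $p\ge\mathrm{avg}_Jp$ on a subcube containing a maximizer.

**Lemma 5.** *Let $Q\in\mathcal U$. Then (a) $Q|g|\lesssim r^{d/2}[g]_r$ for bounded measurable $g$, and (b) $|Qf-Pf|\lesssim\eta$ whenever $\|f\|_{H^s}\le1$.*

*Proof.* (a) For $I\in\mathcal D_r$, let $b_I=Q(I)$. Let $\phi_I$ be a rescaled copy of a fixed nonnegative bump, equal to one on $I$. For $G=\sum_Ib_I\phi_I$, (F2) gives

$$\|b\|_2^2\le QG\le PG+C\epsilon\|G\|_{H^m}\lesssim r^d+r^{d/2}\|b\|_2 .$$

Hence $\|b\|_2\lesssim r^{d/2}$, and Cauchy–Schwarz proves the claim.

(b) Let $\tilde f$ be the Fourier truncation of $f$ at frequency $1/r$. Then $\|\tilde f\|_{H^m}\lesssim r^{s-m}$, so $|Q\tilde f-P\tilde f|\lesssim r^s$. By (F1) and equivalence of norms on $\Pi$,

$$[f-\tilde f]_r\lesssim r^{-d/2}\|f-\tilde f\|_{L^2}+r^\nu\lesssim r^\nu .$$

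Apply (a) to $f-\tilde f$, under both $Q$ and $P$. ∎

## B Proofs

### B.1 Proof of Theorem 1

#### Upper bound

**Lemma 6.** *Suppose that each estimate in Algorithm 1 from a batch of size $n$ has error at most $\omega(n)$, with conditional probability at least $1-T^{-2}$. Suppose that $n\omega(n)$ is concave, and that $\sqrt n\,\omega(n)$ is nondecreasing and at least one. Then $\mathbb ER_T\lesssim T\omega(T/K)$.*

*Proof.* Rewards are bounded, and all estimates are accurate with probability at least $1-1/T$. On this event, an action that starts a batch of size $2n$ is suboptimal by at most $2\omega(n)$. The bounds $4n\omega(n)$ on the batch costs grow geometrically. An action played $N_x$ times therefore costs $O(N_x\omega(N_x))$. Jensen's inequality completes the proof. ∎

**Lemma 7.** *In the covering setting, $n\le T$ plays of an action with reward $f$ yield a function $\hat f$ such that, with probability at least $1-T^{-2}$,*

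$$\sup_{Q\in\mathcal U}|Q\hat f-Qf|\lesssim\omega_{\rm cov}(n)\sqrt{\log T}.$$

*The constant function equal to the sample mean satisfies this with right side $\sqrt{\log T/n}+\eta$.*

*Proof.* The variables $y_t-P_t^*f$ are sub-Gaussian martingale differences, and $|P_t^*f-Qf|\lesssim\eta$ by Lemma 5(b). This proves the second claim. It also proves the first when $n\le r^{-2s-d}$, since then $\eta\lesssim\eta^{\alpha^2}n^{-(1-\alpha)/2}$.

Otherwise, let $w$ be the largest power of two at most $(nr^d)^{-1/(2s)}$. Then $w\le r$ and

$$(nw^d)^{-1/2}\asymp r^{d/2}w^\nu\asymp\eta^{\alpha^2}n^{-(1-\alpha)/2}.$$

Put $n'=\lfloor p_0n(w/q)^d/2\rfloor$. If $n'\le C\log T$, then $\hat f=0$ suffices. If not, a Chernoff bound shows that every subcube $S$ of every $I\in\mathcal D_w$ receives at least $n'$ contexts, with probability at least $1-T^{-2}/2$.

Let $P_S$ be the empirical distribution of the first $n'$ contexts in $S$, and let $\bar y_S$ be their mean observation. The selected noise variables form a martingale difference sequence. So, outside a further event of probability $T^{-2}/2$, we have $|\bar y_S-P_Sf|\lesssim\sqrt{\log T/n'}$ for all $S$.

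On each $I$, let $\hat f$ be a polynomial $p\in\Pi$ minimizing $\max_{S\subset I}|\bar y_S-P_Sp|$. By (F3a),

$$\|\hat f-f\|_{\infty,I}\lesssim\min_{p\in\Pi}\|f-p\|_{\infty,I}+\sqrt{\log T/n'}.$$

By (F1) and Lemma 5(a), the first term integrates to $O(r^{d/2}w^\nu)$ under every $Q\in\mathcal U$. ∎

Apply Lemma 6 with $\hat V=V(\hat f)$. The first estimator gives the general upper bound. The sample mean gives $O(\sqrt{KT\log T}+\eta T)$, which is $O(\eta T)$ when $T/K\ge\eta^{-2}\log T$.

#### Lower bound

In all lower bounds, $n=\lfloor3T/(2K)\rfloor$.

**Lemma 8.** *Suppose that each action has priors $\pi_0,\pi_1$ on the unit ball of $H^s$ such that $g\ge0$ under $\pi_0$ and $V(g)\le-\Delta$ under $\pi_1$. Suppose that the resulting laws of its first $n$ observations are within total variation $1/6$, for every permitted way of choosing contexts. Then every learner has $\mathbb P(R_T\ge T\Delta/4)\ge1/6$ for some $f$.*

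*Proof.* Draw all $f_x$ independently from their priors $\pi_1$. Some action $x$ is played at most $T/K$ times in expectation, and hence at most $n$ times with probability at least $1/3$. This event is determined by the first $n$ observations of $x$ and by randomness independent of $f_x$. It therefore has probability at least $1/6$ when $f_x$ is drawn from $\pi_0$ instead. On this event, at least $T/4$ rounds each cost at least $\Delta$. ∎

The constant functions $0$ and $-n^{-1/2}/C$ give the lower bound $Tn^{-1/2}$, even with a simulator. If $\eta<n^{-1/2}$, both rates in (2) are $O(n^{-1/2})$. We may therefore assume $\eta\ge n^{-1/2}$.

For a small constant $\beta$, the *core* of a cube of side $h$ is the closed concentric cube of side $\beta h$.

**Lemma 9.** *There are $\beta>0$ and $C$ such that the following holds for $h\le\epsilon^{1/m}/C$. For any points $z_I$ in the cores of the cubes $I\in\mathcal D_h$, some $Q\in\mathcal U$ equals $\beta h^d\delta_{z_I}$ on the core of each $I$.*

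*Proof.* Let $J$ be the unit cube, $J^\circ$ its core, and $z\in J^\circ$. Define $p\in\Pi$ by

$$\int_{J\setminus J^\circ}pv=\int_{J^\circ}v-\beta v(z)\qquad\text{for all }v\in\Pi.$$

Equivalence of norms, uniformly over $\beta\le1/2$, gives $\|p\|_\infty\lesssim\beta$. For small $\beta$, the measure $\beta\delta_z+(1+p)\mathbf 1_{J\setminus J^\circ}\,dc$ is thus nonnegative, and it agrees with Lebesgue measure on $\Pi$. Let $Q$ consist of a rescaled measure of this form in each $I$. By Cauchy–Schwarz and (F1),

$$|Qg-Pg|\le2h^d\sum_I\min_{p\in\Pi}\|g-p\|_{\infty,I}\lesssim h^m\|g\|_{H^m}.\qquad∎$$

Fix such an $h\asymp\epsilon^{1/m}$, with $N=h^{-d}\ge64$ cubes. Let $\psi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $0\le\psi\le\psi(0)=1$. For $w\le\beta h$, each core contains $M=\lfloor\beta h/w\rfloor^d$ disjoint open cubes of side $w$, which we call *slots*. Select the same slot in each core, with centre $z_I$, and set

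$$g_\theta=a\sum_I\theta_I\,\psi\big((\cdot-z_I)/w\big),\qquad a=a_0h^{d/2}w^\nu,\qquad\theta\in[-1,1]^N.\tag{6}$$

By (F2), $\|g_\theta\|_{H^s}\le1$ for a small constant $a_0\le1/2$. Apply Lemma 9 with the atom at $z_I$ if $\theta_I<0$, and at a corner of the core otherwise. This gives

$$V(g_\theta)\le\frac{\beta a}N\sum_I\min\{\theta_I,0\}.\tag{7}$$

*Choice of scale.* Take $w=\beta\min\{h,(nh^d)^{-1/(2s)}\}$. Then

$$a\asymp\min\big\{\eta,\eta^{\alpha^2}n^{-(1-\alpha)/2}\big\},\qquad \zeta:=a^2\max\{nw^d,1\}\le a_0^2\le\tfrac14 .$$

*Choice of heights.* Let $L\ge1$ be an integer. For polynomials $p$ of degree at most $L$, the extremal property of Chebyshev polynomials gives $|p(-L^{-2})|\le\cosh(2)\|p\|_{\infty,[0,1]}$. By Hahn–Banach, evaluation at $-L^{-2}$ is represented on these polynomials by a signed measure $\sigma_+-\sigma_-$ on $[0,1]$ of norm at most $4$.

The measures $\sigma_+$ and $\sigma_-+\delta_{-L^{-2}}$ have equal mass, at most $5/2$. Normalize them to laws $\vartheta_0$ and $\vartheta_1$. These laws share their first $L$ moments, $\vartheta_0$ is supported on $[0,1]$, and $\vartheta_1(\{-L^{-2}\})\ge2/5$. Let $\pi_i$ be the law of $g_\theta$ with independent $\theta_I\sim\vartheta_i$.

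*Indistinguishability.* Condition on the contexts, and let $n_I$ count those in the selected slot of $I$. The observations in $I$ have a sufficient statistic with law $\mathcal N(\theta_I\sqrt{v_I},1)$, where $v_I\le a^2n_I$. Its density relative to $\mathcal N(0,1)$ is $\sum_j\theta_I^jv_I^{j/2}\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norm $j!$. The total variation between the two mixtures is therefore at most

$$\Big(\sum_{j>L}\frac{v_I^j}{j!}\Big)^{1/2}\le\zeta^{L/2}e^{v_I/(2\zeta)}\le\zeta^{L/2}\exp\Big(\frac{n_I}{2\max\{nw^d,1\}}\Big).\tag{8}$$

For uniform contexts $n_I\sim\mathrm{Bin}(n,w^d)$, so the last exponential has mean at most $e$. Summing over cubes bounds the total variation by $eN\zeta^{L/2}$. This is at most $1/12$ for some

$$L\lesssim1+\log N/\log(1/\zeta).$$

*Conclusion.* By Hoeffding's inequality, with $\pi_1$-probability at least $11/12$, at least a fifth of the heights equal $-L^{-2}$. Condition $\pi_1$ on this event, which adds at most $1/12$ to the total variation. By (7), Lemma 8 applies with $\Delta\asymp a/L^2$. Since $N\asymp\eta^{-2\alpha}\le n$, we have $L\lesssim\log T$, which proves the general lower bound.

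If $T/K\le\eta^{-2-2\alpha+\iota}$, then $a\asymp\eta$ and $\zeta\lesssim\eta^{\min\{\iota,2\}}$. In this case $L=O(1)$, and the lower bound is of order $\eta T$. ∎

### B.2 Proof of Corollary 2

We have $\mathbb E\,\mathrm{MMD}(\hat P_t,P)\le t^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta'$,

$$\mathrm{MMD}(\hat P_t,P)\le t^{-1/2}\big(1+\sqrt{2\log(1/\delta')}\big).$$

*Lower bound.* Take $\delta'=\delta/(6t^2)$. With probability at least $1-\delta$, every uncertainty set contains the ball of radius $T^{-1/2}$ around $P$. Use the priors of Appendix B.1 with $\epsilon=T^{-1/2}$. Enlarging the uncertainty set preserves both $V\ge0$ for nonnegative functions and $V\le-\Delta$. The proof of Lemma 8 therefore gives regret $\gtrsim T^b/\log^2T$ with probability at least $1/6-\delta$.

*Upper bound.* Take $\delta'=T^{-2}$. With probability at least $1-1/T$, for every $n$, all uncertainty sets after round $n$ lie in the ball of radius $C\sqrt{\log T/n}$ around $P$.

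After $n$ plays of an action, compute $\hat f$ by Lemma 7 for this radius, or take $\hat f=0$ if the radius exceeds one. Outside an event of probability $K/T$, all these fits estimate all later robust values within $\omega(n)=Cn^{b-1}\log^CT$.

Play each action once. In every later round, play an action maximizing its estimated current robust value plus $\omega(n)$, where $n$ is its number of plays. The expected regret is $O(K\sum_{n\le T}\omega(n))=O(T^b\log^CT)$. ∎

### B.3 Proof of Theorem 3

#### Lower bound

Use (6) with $w=\beta\min\{h,n^{-1/(2s)}\}$. Since $\eta\ge n^{-1/2}$, we have $w\asymp n^{-1/(2s)}$. Let $\pi_0$ be concentrated on zero. Under $\pi_1$, take $\theta\equiv-1$ and choose the common slot uniformly.

Each context lies in at most one slot. For any adaptive design, the Kullback–Leibler divergence from the null law to the alternative, averaged over slots, is thus at most

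$$\frac{na^2}{2M}\lesssim a_0^2\,nw^{2s}\lesssim a_0^2 .$$

For small $a_0$, convexity and Pinsker's inequality bound the total variation by $1/6$. By (7), Lemma 8 applies with $\Delta=\beta a\asymp\eta^\alpha n^{-(1-\alpha)/2}$.

#### The obstacle problem

**Lemma 10.** *Problem (4) has a maximizer $g$. There is a nonnegative measure $Q$ of mass $\mathrm{vol}(\Omega)$, supported on $\{g=F\}$, such that*

$$Qv=\int_\Omega v-\lambda^{-1}\langle g,v\rangle_\Omega\qquad\text{for all }v\in H^m(\Omega).\tag{9}$$

*If $Q^t$ is this measure for the obstacle $F+tE$, with $E$ continuous, then*

$$W_\Omega(F+E)-W_\Omega(F)=\int_0^1Q^tE\,dt.\tag{10}$$

*In particular, $W_\Omega$ is $\mathrm{vol}(\Omega)$-Lipschitz in the supremum norm.*

We call $(g,Q)$ a *solution*.

*Proof.* Along a maximizing sequence, $\int(F-g)$ and $|g|_\Omega$ are bounded, so $g$ is bounded in $H^m(\Omega)$. Weak compactness and the compact embedding into $C(\Omega)$ give a maximizer.

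For $v\ge0$, the perturbation $g-tv$ is feasible, so the right side of (9) is nonnegative. It therefore defines a nonnegative measure, and $v=1$ gives its mass. If $v$ is supported in $\{g<F\}$, small perturbations of both signs are feasible, so $Qv=0$.

For any $g'\le F'$, concavity bounds the objective at $g'$ by $W_\Omega(F)+Q(g'-g)\le W_\Omega(F)+Q(F'-F)$. Thus $W_\Omega$ is concave with supergradient $Q$ at $F$, which implies (10). ∎

Fix $f$ with $\|f\|_{H^s}\le1$. For its solution $(g,Q)$ on the torus, put $\epsilon_\lambda=|g|/\lambda$ and $\Phi_\lambda=W(f)-\lambda\epsilon^2/2$. By (9), $\epsilon_\lambda=\mathrm{MMD}(Q,P)$.

**Lemma 11.** *For all $\lambda>0$, we have $\Phi_\lambda\le V(f)-\frac\lambda2(\epsilon_\lambda-\epsilon)^2$. Moreover, $\max_{\lambda\in\Lambda}\Phi_\lambda\ge V(f)-\Delta/2$.*

*Proof.* Every probability measure $Q'$ satisfies

$$Q'f\ge Q'g\ge\int g-|g|\,\mathrm{MMD}(Q',P).$$

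Hence $V(f)\ge\int g-\epsilon|g|=\Phi_\lambda+\frac\lambda2(\epsilon_\lambda-\epsilon)^2$.

The same inequality gives $W(f)\le Q'f+\frac\lambda2\mathrm{MMD}(Q',P)^2$, and (9) gives equality at $Q'=Q$. So $\Phi_\lambda$ is the Lagrange dual function of the convex program defining $V(f)$. Since $P$ is strictly feasible, the dual function attains $V(f)$ at some $\lambda^*\ge0$. Taking $Q'=P$ shows that $\lambda^*\epsilon^2\lesssim1$. As $W(f)$ is nondecreasing in $\lambda$, rounding $\lambda^*$ up to $\Lambda$ loses at most $\Delta/2$. ∎

#### An energy inequality

A solution $(g,Q)$ *fills* a cube if the support of $Q$ meets each of its subcubes. For a cube $J$ of side $\rho$, test (9) with a bump $v$ inside a subcube, so that $\int v\gtrsim\rho^d$ and $|v|\lesssim\rho^{-\mu}$. This shows that, for a constant $\tau_0>0$,

$$|g|_J\le\tau_0\lambda\rho^{\mu+d}\quad\Longrightarrow\quad(g,Q)\text{ fills }J.\tag{11}$$

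**Lemma 12.** *For $i=1,2$, let $(g_i,Q_i)$ be a solution for $F_i$ on $\Omega_i$. Put $u=g_1-g_2$ and $E=F_1-F_2$. Let $G$ be a union of closed cubes of $\mathcal D_\rho$. For an integer $t\ge1$, let $G'$ be its closed $t\rho$-neighbourhood in the maximum metric. Suppose that $G'\subset\Omega_1\cap\Omega_2$, and that both solutions fill the cubes $J\in\mathcal D_\rho$ that make up $G'\setminus G$. Then, with the sum over these cubes,*

$$|u|_G^2\lesssim t^{-1}|u|_{G'\setminus G}^2+\rho^{-2\mu}\sum_J\|E\|_{\infty,J}^2+\lambda\int_{G'}|E|\,d(Q_1+Q_2).$$

*Proof.* Choose a smooth cutoff $0\le\chi\le1$, equal to one on $G$ and supported in $G'$, with $\|\nabla^j\chi\|_\infty\lesssim(t\rho)^{-j}$ for $j\le m$. Within $G'$, we have $u\ge E$ on the support of $Q_1$ and $u\le E$ on the support of $Q_2$. By (9),

$$\langle u,\chi u\rangle_{G'}=\lambda(Q_2-Q_1)(\chi u)\le\lambda(Q_2-Q_1)(\chi E).\tag{12}$$

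Let $J$ be a cube of $G'\setminus G$. Both solutions fill it, so $u=E$ somewhere in each closed subcube, by continuity. By (F3a), the polynomial approximating $u$ in (F1) has supremum norm $\lesssim\rho^\mu|u|_J+\|E\|_{\infty,J}$. Hence

$$\|\nabla^ju\|_{L^2(J)}\lesssim\rho^{m-j}\big(|u|_J+\rho^{-\mu}\|E\|_{\infty,J}\big)\qquad(j<m).$$

Expand $\nabla^m(\chi u)$ by the Leibniz rule and drop the nonnegative term $\int_J\chi|\nabla^mu|^2$. This gives

$$\langle u,\chi u\rangle_J\ge-Ct^{-1}\big(|u|_J^2+\rho^{-2\mu}\|E\|_{\infty,J}^2\big).$$

Sum over $J$, add $\langle u,\chi u\rangle_G=|u|_G^2$, and use (12). ∎

#### Locality

Fix $\lambda\in\Lambda$ and a level $h$, with $w=h/A$. Let $L$ be a power of two with $L\asymp\log(1/\Delta)$ and a sufficiently large implied constant. We write $X\preceq X'$ for $X\le CL^CX'$.

Put $\kappa=\Delta/\epsilon$. Since $\nu\le\mu$, $h\ge r$ and $\lambda\ge\Delta/\epsilon^2$,

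$$w^\nu h^{-\mu}\le A^{-\nu}r^{s-m}\lesssim\kappa,\qquad\kappa^2/\lambda\le\Delta.\tag{13}$$

Let $\tau=\tau_0\lambda(h/L^2)^{\mu+d}$, and call a cube $I\in\mathcal D_h$ *light* for $g$ if $|g|_I\le\tau$. For a solution on the torus, testing (9) with a cutoff supported in $B_z$ gives

$$Q(B_z^{3/2})\lesssim h^d+\lambda^{-1}h^{-\mu}|g|_{B_z}.\tag{14}$$

This is $O(h^d)$ if all cubes in $B_z$ are light.

**Lemma 13 (Locality).** *Let $(g_1,Q_1)$ and $(g_2,Q_2)$ be solutions for the same obstacle, on the torus and on $B=B_z$ respectively. If all cubes of $\mathcal D_h$ in $B$ are light for $g_1$, then $|(Q_1-Q_2)(\chi_zD)|\lesssim h^d\Delta$.*

*Proof.* We first show that the local solution has no large holes. Let $\rho=h/L^2$ and $v=g_2-g_1$. By (11), the first solution fills each $J\in\mathcal D_\rho$ in $B$, and $v\le0$ on its support in $B$. By (F1) and (F3b), $\int_Jv\le C\rho^{\mu+d}|v|_J$. Since $g_1$ is feasible on $B$, Cauchy–Schwarz gives

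$$|g_2|_B^2-|g_1|_B^2\le2\lambda\int_Bv\le C\lambda\rho^mh^{d/2}\big(|g_1|_B+|g_2|_B\big).$$

Together with $|g_1|_B\le2^d\tau$, this yields $|g_1|_B+|g_2|_B\lesssim\lambda h^{\mu+d}L^{-2m}$. Since $2m>\mu+d$ and $L$ is large, (11) shows that both solutions fill every cube of $\mathcal D_{h/L}$ in $B$.

Next, let $e_j$ be the value of $|v|^2$ on $B_z^{3/2+j/L}$, for $0\le j\le L/2$. Lemma 12, with side $h/L$, $t=1$ and $E=0$, gives $e_j\le C(e_{j+1}-e_j)$. Thus $e_j\le\frac C{C+1}e_{j+1}$, and iterating gives

$$|v|_{B_z^{3/2}}\lesssim \exp(-L/C)\,\lambda h^{\mu+d}.$$

Finally, $\chi_zD$ is bounded, $O(1/w)$-Lipschitz and supported in $B_z^1$. Mollify it at scale $w\Delta$. The result $\tilde D$ is supported in $B_z^{3/2}$, with $\|\tilde D-\chi_zD\|_\infty\lesssim\Delta$ and $|\tilde D|_B\lesssim(w\Delta)^{-m}h^{d/2}$. By (9),

$$|(Q_1-Q_2)\tilde D|\lesssim h^d(A/\Delta)^m\exp(-L/C)\le h^d\Delta,$$

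where we used $A\lesssim\Delta^{-1/\nu}$ and the choice of $L$. Both measures give $B_z^{3/2}$ mass $O(h^d)$, so replacing $\tilde D$ by $\chi_zD$ costs $O(h^d\Delta)$. ∎

**Lemma 14 (Remaining windows).** *Let $F$ be continuous with $[F-f]_h\lesssim w^\nu$. Let $(g_1,Q_1)$ and $(g_2,Q_2)$ be solutions on the torus for $F$ and $f$. Call $z\in Z_h$ bad if some cube of $\mathcal D_h$ in $B_z$ fails to be light for $g_1$ or for $g_2$. Then every continuous $E$ with $[E]_h\lesssim w^\nu$ satisfies*

$$\Sigma(E):=\sum_{z\ \rm bad}\big(h^d+(Q_1+Q_2)(B_z^1)\big)\|E\|_{\infty,B_z^1}\ \preceq\ \Delta(1+\epsilon_\lambda/\epsilon).$$

*Proof.* Let $G$ be the union of the cubes that fail to be light for $g_1$ or for $g_2$, and let $N_G$ be their number. Put $X^2=|g_1|_G^2+|g_2|_G^2$, so that $X^2\ge N_G\tau^2$. There are at most $4^dN_G$ bad points, and cubes outside $G$ are light. Hence

$$\sum_{z\ \rm bad}\big(\tau^2+|g_1|_{B_z}^2+|g_2|_{B_z}^2\big)\lesssim X^2.$$

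Using $h^d\preceq\lambda^{-1}h^{-\mu}\tau$, (14), Cauchy–Schwarz and (13), we get

$$\Sigma(E)\preceq\lambda^{-1}h^{-\mu}X\,[E]_h\lesssim\kappa X/\lambda.\tag{15}$$

To bound $X$, apply Lemma 12 to $G$ with $\rho=h/L^2$ and $t=L^2$. The set $G'\setminus G$ consists of at most $3^dN_G$ cubes of $\mathcal D_h$ that are light for both solutions, so (11) gives the filling condition. We bound the three terms in turn.

- The first is $\lesssim L^{-2}N_G\tau^2\le L^{-2}X^2$, with a constant independent of $L$.
- The second is $\preceq h^{-2\mu}[F-f]_h^2\lesssim\kappa^2$.
- The sets $B_z^1$ with $z$ bad cover $G'$. So the third is at most $\lambda\Sigma(F-f)\preceq\kappa X$, by (15).

Since $X^2\le2|g_1-g_2|_G^2+3|g_2|^2$ and $|g_2|=\lambda\epsilon_\lambda$, we obtain

$$X^2\le CL^{-2}X^2+CL^C(\kappa^2+\kappa X)+3\lambda^2\epsilon_\lambda^2 .$$

For large $L$, the first term can be absorbed on the left, so $X\preceq\kappa+\lambda\epsilon_\lambda$. Substitute this in (15) and use (13). ∎

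**Lemma 15.** *For every $\lambda\in\Lambda$, we have $|W(f)-\Psi_\lambda|\preceq\Delta(1+\epsilon_\lambda/\epsilon)$.*

*Proof.* The interpolation operator reproduces $\Pi$ and is bounded in the supremum norm on each cube. So (F1) gives $[f-\mathcal I_wf]_w\lesssim w^\nu$.

Fix a level $h$ and a class $Z^i$, and let $F^t=(1-t)F_{i-1}+tF_i$. Pointwise, $F^t$ lies between $\mathcal I_wf$ and $\mathcal I_{2w}f$. Hence $[F^t-f]_h$ and $[D]_h$ are both $O(w^\nu)$. For $z\in Z^i$, we have $F_i-F_{i-1}=\chi_zD$ on $B_z$.

Let $Q^t$ and $Q_z^t$ be the measures for $F^t$ on the torus and on $B_z$. By (10),

$$W(F_i)-W(F_{i-1})-h^d\sum_{z\in Z^i}\varphi_{h,z}=\int_0^1\sum_{z\in Z^i}(Q^t-Q_z^t)(\chi_zD)\,dt.$$

For each $t$, the points that are not bad contribute $O(\Delta)$ in total, by Lemma 13. Since $Q_z^t$ has mass $(4h)^d$, the bad points contribute $O(\Sigma(D))$, which Lemma 14 bounds.

Sum over the $4^d$ classes and $O(L)$ levels. The global terms telescope, and we obtain the claimed bound for $|W(\mathcal I_{r/A}f)-\Psi_\lambda|$.

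It remains to compare $\mathcal I_{r/A}f$ with $f$. Take $h=r$ and $E=f-\mathcal I_{r/A}f$, and apply (10) along the segment between the two functions. The integrand is bounded in absolute value by $\sum_zQ^t(B_z^1)\|E\|_{\infty,B_z^1}$. Lemma 14 bounds the sum over bad points. By (14) and Cauchy–Schwarz, the rest is $\lesssim r^{d/2}(r/A)^\nu\asymp\Delta$. ∎

#### Sampling error and budget

By Lemma 10, each $\varphi_{h,z}$ is an $O(1)$-Lipschitz function of its $O(A^d)$ nodal values in the supremum norm, and it vanishes at zero. The same holds for the first term of (5).

Since $\log A\lesssim L$, each difference $\varphi_{h,z}(Y_j)-\varphi_{h,z}(Y_{j-1})$ has sub-Gaussian norm $O(2^{-j}\sqrt L)$. The centred average of $4^{j_*-j}$ independent copies has sub-Gaussian norm $O(\Delta\sqrt L)$. The expectations telescope in $j$, leaving a bias of $O(\Delta\sqrt L)$ per level.

Take a union bound over levels, $j$ and $\lambda$, and apply Lemma 15. With probability at least $1-T^{-2}$,

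$$|\hat\Psi_\lambda-W(f)|\le\Xi\Delta(1+\epsilon_\lambda/\epsilon)\quad\text{for all }\lambda\in\Lambda,\qquad\Xi=CL^C\sqrt{\log T}.$$

By Lemma 11 and $\lambda\epsilon^2\ge\Delta$,

$$\hat V\le V(f)+\Delta\max_{u\ge0}\Big(\Xi(1+u)-\tfrac12(u-1)^2\Big)\le V(f)+C\Xi^2\Delta.$$

For the $\lambda\in\Lambda$ that maximizes $\Phi_\lambda$, the two parts of Lemma 11 force $\epsilon_\lambda\le2\epsilon$. Hence $\hat V\ge V(f)-\Delta/2-3\Xi\Delta$.

Each pair of a level and an index $j$ costs $O(A^d\Delta^{-2})$ evaluations. The total is

$$O\big(L^2\Delta^{-2}(\eta/\Delta)^{d/\nu}\big).$$

Given a batch size $n\le T$, set $\Delta=C\omega_{\rm sim}(n)\log T$. If $\Delta\le\eta/2$, this total is at most $n$ for large $C$, because $L\lesssim\log T$ and $\omega_{\rm sim}(n)^{2+d/\nu}\ge\eta^{d/\nu}/n$. If $\Delta>\eta/2$, we use the sample mean at uniform contexts instead, which has error $O(\Delta)$ by Lemma 7.

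In both cases the error is $O(\omega_{\rm sim}(n)\log^CT)$, and Lemma 6 completes the proof. ∎

### B.4 Proof of Corollary 4

Fix an action and its first $n$ contexts, and use the parameters of the lower bound in Appendix B.1. For one of the $M$ choices of slot, $\sum_In_I\le n/M$. At least $N/2\ge32$ cubes then have

$$n_I\le\frac{2n}{MN}\lesssim nw^d.$$

Draw $\theta_I$ from $\vartheta_0$ or $\vartheta_1$ on these cubes, and set $\theta_I=0$ elsewhere. The exponential in (8) is now bounded by a constant, so the total variation is $O(N\zeta^{L/2})$. The conditioning step and (7) again give $\Delta\asymp a/L^2$ with $L\lesssim\log T$. Lemma 8 allows the priors to depend on the action, and the claim follows. ∎
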